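# A Square-Root Law for Adapting to an Unlabeled Graph with Known Invariant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for node-level Out-Of-Distribution (OOD) generalization grow with the shifts in spurious features and in neighborhood label distributions. We ask how much of this cost remains when a method may adapt to the unlabeled test graph. We assume that each node has an invariant feature drawn independently from a known class-conditional law, and that these laws are linearly independent with finite $\chi^2$-divergences. The graph, the labels and all other features are arbitrary. The goal is to match the best in hindsight of $M$ predictors, each an arbitrary function of ego-graphs that contain at most $\Delta$ of the $n$ nodes. We prove that the excess error can be made to vanish for all such classes if and only if $\rho=\min\{1,\sqrt\Delta\log M/n\}\to0$. The classical unbiased loss can already fail when $\Delta\log M$ is of order $n$. For Gaussian invariant features with affinely independent means, we derive a PAC-Bayesian bound without shift terms. In this case the minimax excess error has order $\rho\sqrt{\min\{\Delta,\log(e/\rho)\}}$ whenever $\Delta\le n^{0.9}$. As a consequence, one unlabeled graph suffices to approach the Bayes accuracy uniformly over any $e^{o(\sqrt n)}$ test distributions in our model, and the exponent $\sqrt n$ is sharp. The results are statistical and make no claim of computational efficiency.

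## 1 Introduction

Invariant learning seeks features whose relation to the label is stable across environments (Arjovsky et al., 2019). For node classification, Wang et al. (2024) argue that the appropriate notion is *class-conditional* invariance. They study a block model, CSBM-OOD, in which invariant features have fixed Gaussian class-conditional laws while spurious features and Neighborhood Label Distributions (NLD) shift. Their Theorem 4.4 bounds the test error of a trained Graph Neural Network (GNN) by its training error plus terms measuring these shifts.

Making a GNN insensitive to the shifts has a price, since the test edges and spurious features may be much more informative than the invariant features. Moreover, a node classifier receives an entire test graph before it predicts. This raises two questions:

> *Once class-conditional invariance is known, what must a distribution shift still cost? How does message passing change that cost?*

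An invariant feature can serve as a noisy copy of its node's label. On a graph, however, it is also an input to the predictions at up to $\Delta$ nodes. The usual treatment of this dependence divides the sample size by $\Delta$, which gives nothing when ego-graphs cover a constant fraction of the graph. We show that the correct divisor is $\sqrt\Delta$.

| Method | Feature laws | Excess error, up to constants |
|---|---|---|
| Corrected loss (classical) | general | $\sqrt{\Delta\log M/n}$ |
| IFH (Section 3.1) | general | $\rho^{1/3}$ |
| IFH-BR (Section 3.2) | Gaussian | $\rho\sqrt{\min\{\Delta,\log(e/\rho)\}}$ |
| Lower bound for every method | general | $\rho\sqrt{\min\{\Delta,\log(e/\rho),\log(en/\Delta)\}}$ |

*Table 1: Worst-case excess error over the best of $M$ predictors, under Assumptions 2.1 and 2.2. Here $\rho=\min\{1,\sqrt\Delta\log M/n\}$.*

All results concern conditionally independent invariant features with known, linearly independent and overlapping laws. We make three contributions.

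1. We propose Invariant-Feature Hold-out (**IFH**). It needs one empirical risk minimization, tolerates approximate invariance, and succeeds whenever $\rho\to0$ (Section 3.1). This includes cases where the corrected loss fails (Section 2.2).
2. For Gaussian features we propose **IFH-BR** (Bridge Reweighting), and prove a fast-rate PAC-Bayesian bound that does not depend on the shift (Sections 3.2 and 4).
3. We prove a lower bound for every admissible feature law. It shows that $\rho\to0$ is necessary, and that IFH-BR is optimal, logarithm included, when $\Delta\le n^{0.9}$ (Section 4).

Appendix A compares these results with earlier work and credits the tools we use.

## 2 Dissecting Label-Free Adaptation on Graphs

The test graph has $n$ nodes with unknown labels $y_v\in[K]$, where $K\ge2$. Node $v$ has an invariant feature $x_v$. The *context* $W$ collects everything else that is observed, including the edges and the spurious features. A test environment is a pair $\mathsf e=(y,W)$. A method sees $(W,x)$ and outputs $\hat y$, with error
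$$\mathrm{Err}_{\mathsf e}(\hat y)=\frac1n\sum_v\Pr(\hat y_v\ne y_v).$$
The probability is over $x$ and the method's randomness. Bounds for fixed $\mathsf e$ extend to random environments by averaging.

### 2.1 A Data Model with Arbitrary Shifts

**Assumption 2.1 (Class-conditional invariance).** Given $(y,W)$, the features $x_v\sim P_{y_v}$ are independent. The laws $P_1,\dots,P_K$ are known.

**Assumption 2.2 (Informative but noisy features).** The laws $P_c$ are linearly independent, and $\chi^2(P_c\|P_{c'})<\infty$ for all $c,c'$.

By the *Gaussian case* we mean $P_c=\mathcal N(\mu_c,\sigma^2I)$ with affinely independent means. It satisfies Assumption 2.2 and covers the invariant features of CSBM-OOD. Positive constants $C$ and $c$ depend only on $P_1,\dots,P_K$ unless we say otherwise, and may change between lines. A subscript $c$ always denotes a class.

**Predictors.** Let $B_v$ be the $L$-hop ball around $v$, and let $B_v$ contain all nodes when $L=\infty$. A *depth-$L$ predictor* $f$ assigns to each node a label $f_v$ that is a measurable function of $W$ and $(x_u)_{u\in B_v}$. Every $L$-layer message-passing GNN has this form. Throughout, $|B_v|\le\Delta\le n$, $M\ge2$, and
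$$\rho=\min\{1,\sqrt\Delta\,\log M/n\}.$$

**The cost of a shift.** Define
$$\mathcal R(n,\Delta,M)=\sup_{L,\mathcal F}\ \inf_{\hat y}\ \sup_{\mathsf e}\Big[\mathrm{Err}_{\mathsf e}(\hat y)-\min_{f\in\mathcal F}\mathrm{Err}_{\mathsf e}(f)\Big].$$
Here $\mathcal F$ ranges over classes of at most $M$ depth-$L$ predictors, and $\mathsf e$ over $n$-node environments with all $|B_v|\le\Delta$. The benchmark is thus chosen with knowledge of every test label.

**Notations.** Let $\bar P=\frac1K\sum_cP_c$ and $p_c=dP_c/d\bar P\in[0,K]$. Applying the inverse Gram matrix of the $p_c$ in $L^2(\bar P)$ to the vector $(p_c)_c$ gives bounded functions $\psi_c$ with
$$\mathbb E_{P_{c'}}\psi_c=\mathbf 1[c=c'].$$
A classifier $\phi$ of a single feature has *accuracy vector* $\alpha(\phi)=(P_c(\phi=c))_c$. For a class prior $q$, the Bayes rule $\phi_q=\arg\max_cq_cp_c$ has accuracy $\Psi(q)=\max_\phi\langle q,\alpha(\phi)\rangle$. We write $\alpha^f_v(x)$ for the accuracy vector of $f_v$ viewed as a classifier of $x_v$, with all other inputs fixed. It does not depend on $x_v$.

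### 2.2 Failure of the Corrected Loss on Graphs

The classical method maximizes the unbiased accuracy estimate
$$\frac1n\sum_v\sum_c\alpha^f_{v,c}(x)\,\psi_c(x_v).\tag{1}$$
This is the principle behind universal denoising (Weissman et al., 2005) and loss correction for noisy labels (Natarajan et al., 2013). Splitting the nodes into $\Delta$ conditionally independent sets and applying Hoeffding's inequality gives the first row of Table 1. The factor $\Delta$ is a real limit of this method.

**Proposition 2.3 (The corrected loss fails at $\log M\asymp n/\Delta$).** Let $x_v$ be the label $y_v\in\{\pm1\}$ flipped with probability $p\in(0,\frac12)$, and let $\Delta$ divide $n$. There are an environment and a class of $2^{n/\Delta}+1$ depth-1 predictors such that one predictor has error $0$, while maximizing (1) gives error $p$.

The proof is in Appendix B.1. In this example $\rho=O(\Delta^{-1/2})$.

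## 3 The Proposed Methods

### 3.1 Invariant-Feature Hold-out

IFH withholds a fraction $\epsilon$ of the invariant features and hides which ones are missing. Put $p^\epsilon_c=(1-\epsilon)p_c+\epsilon$.

1. Mask each node independently with probability $\epsilon$. Let $\tilde x_v$ be a fresh sample from $\bar P$ if $v$ is masked, and $x_v$ otherwise.
2. Form the soft labels $z_{v,c}=\mathbf 1[v\text{ is masked}]\,\epsilon^{-1}p_c^\epsilon(\tilde x_v)\,\psi_c(x_v)$.
3. Choose $\hat f\in\mathcal F$ maximizing $\sum_vz_{v,f_v(W,\tilde x)}$, and output $\hat f(W,\tilde x)$.

**Theorem 3.1.** Suppose Assumptions 2.1 and 2.2 hold. Let $\mathcal F$ be a countable class of depth-$L$ predictors that produces at most $M$ distinct label vectors on any single input. With $\epsilon=\rho^{1/3}/\sqrt\Delta$, every environment satisfies
$$\mathrm{Err}_{\mathsf e}(\mathrm{IFH})\le\inf_{f\in\mathcal F}\mathrm{Err}_{\mathsf e}(f)+C\rho^{1/3}.$$
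Suppose instead that the $x_v$ are independent with unknown laws $P'_v$, where $\mathrm{TV}(P'_v,P_{y_v})\le\eta$ and $\chi^2(\bar P\|P'_v)\le\chi_0$. Then the bound holds with an additional term $C\eta$, and $C$ also depends on $\chi_0$.

The proof is in Appendix B.2. The second statement allows the $P_c$ to be estimated from training data, or to be only approximately invariant.

**Intuition for the square root.** Keeping masked nodes out of a typical ego-graph requires $\epsilon\ll1/\Delta$. However, replacing $o(\sqrt\Delta)$ random features among $\Delta$ noisy ones is statistically undetectable. So $\epsilon$ can be almost as large as $1/\sqrt\Delta$.

### 3.2 Bridge Reweighting: a Refinement for Gaussian Features

IFH loses accuracy because it perturbs its inputs and because it selects a single predictor. In the Gaussian case we remove the first loss by reweighting and the second by aggregation.

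**Normalization.** Project $x_v/\sigma$ onto the affine hull of the points $\mu_c/\sigma$, and put the origin at their circumcenter. This gives $h_v\sim\mathcal N(\theta_{y_v},I_d)$ with $d=K-1$ and $\|\theta_c\|=R$ for every $c$. The orthogonal component is independent noise whose law does not depend on the labels, so we move it into $W$. Affine independence gives a matrix $T$ and a vector $T_0$ such that $T\theta_c+T_0=\mathbf e_c$, the $c$-th standard basis vector.

**A likelihood ratio that needs no labels.** View $h_v$ as the value $H_v(1)$ of a Brownian motion with drift $\theta_{y_v}$, independently over $v$. For class $c$, the density of $H_v(t)$ is
$$p_{c,t}(z)=(2\pi t)^{-d/2}\exp\big(-\|z\|^2/(2t)+\langle z,\theta_c\rangle-tR^2/2\big).$$
Given $H_v(t)$, the earlier path is a Brownian bridge whose law does not depend on the class. The following ratio does not depend on the class either:
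$$r_t(z):=\frac{p_{c,1}(z)}{p_{c,t}(z)}=t^{d/2}\exp\Big(\frac{1-t}{2t}\|z\|^2-\frac{1-t}2R^2\Big).\tag{2}$$

**Localized weights.** Fix $0<\epsilon\le\frac12$. Put $\delta=\epsilon/n$ and $t_i=1-\epsilon+i\delta$ for $0\le i\le n$. Let $p_\circ$ be the uniform density on the unit ball. For $z\in(\mathbb R^d)^n$, define
$$\Lambda_{v,i}(z)=\prod_{u\in B_v\setminus\{v\}}r_{t_i}(z_u),\qquad w^i_{v,c}(z)=\frac{p_\circ(z_v)}{p_{c,t_i}(z_v)}\,\Lambda_{v,i}(z)\,\mathbf 1[\Lambda_{v,i}(z)\le e].$$

**Learning along a path.** Let $\Pi_0=\Pi$ be a prior on a measurable family of depth-$L$ predictors. The increments of a path $H$ supply the noisy labels $Z^i_v=T(H_v(t_{i+1})-H_v(t_i))+\delta T_0$. With a small constant $\lambda$ fixed in Appendix B.3, set
$$G_i(f)=\sum_{v,c}w^i_{v,c}(H(t_i))\,\alpha^f_{v,c}(H(t_i))\,Z^i_{v,c},\qquad d\Pi_{i+1}\propto e^{\lambda G_i}\,d\Pi_i.$$
Then put
$$\bar\alpha^i_v=\int\alpha^f_v(H(t_i))\,d\Pi_i(f),\qquad q^i_v\in\arg\min_q\big[\Psi(q)-\langle q,\bar\alpha^i_v\rangle\big],$$
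taking the minimizer of least norm. The class prior $q^i_v$ depends on the path only through $H(t_0),\dots,H(t_i)$.

**Prediction at node $v$.**

1. Draw $i$ uniformly from $\{0,\dots,n-1\}$.
2. Draw $z_v\sim p_\circ$. Set $z_u=h_u$ for $u\in B_v\setminus\{v\}$. For $u\notin B_v$, draw $z_u\sim\mathcal N(t_ih_u,\,t_i(1-t_i)I_d)$.
3. Draw independent Brownian bridges from $0$ at time $0$ to $z$ at time $t_i$, and compute $q^i_v$ along this path.
4. Output $\phi_{q^i_v}(h_v)$.

## 4 Theoretical Justification: an OOD Error Bound without Shift Terms

We first state the guarantee for IFH-BR (proof in Appendix B.3).

**Theorem 4.1 (PAC-Bayesian OOD bound).** Suppose Assumption 2.1 holds in the Gaussian case. Let $1\le\ell\le\Delta$ and $\epsilon^{-1}=8\sqrt{(d+2R^2)\Delta\ell}$. For every environment $\mathsf e$ and every distribution $Q$ on predictors, which may depend on $\mathsf e$,
$$\mathrm{Err}_{\mathsf e}(\text{IFH-BR})\le\mathbb E_{f\sim Q}\mathrm{Err}_{\mathsf e}(f)+C\sqrt{\Delta\ell}\;\frac{\mathrm{KL}(Q\|\Pi)}n+e^{-\ell}.$$
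For a variant that runs IFH-BR separately on at most $\Delta$ sets of nodes, the last two terms are replaced by $C\Delta\,\mathrm{KL}(Q\|\Pi)/n$.

Neither the spurious-feature shift nor the NLD shift appears. The converse holds for all admissible feature laws (proof in Appendix B.4).

**Theorem 4.2 (Lower bound).** Under Assumptions 2.1 and 2.2, for all $1\le\Delta\le n$ and $M\ge2$,
$$\mathcal R(n,\Delta,M)\ge c\,\rho\sqrt{\min\{\Delta,\ \log(e/\rho),\ \log(en/\Delta)\}}.$$
This holds already for depth-1 predictors on disjoint unions of cliques.

**Intuition for the lower bound.** Let the labels of a clique form a codeword of a code near channel capacity. The log-likelihood of the true codeword fluctuates on the scale $\sqrt\Delta$. One bit of knowledge about the environment therefore matters for decoding with probability about $1/\sqrt\Delta$, and then it affects about $\Delta$ nodes.

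The next two corollaries are proved in Appendix B.5.

**Corollary 4.3 (Square-root law).** Under Assumptions 2.1 and 2.2, $\mathcal R(n,\Delta,M)\to0$ if and only if $\sqrt\Delta\log M=o(n)$. In the Gaussian case, for all $\Delta\le n^{0.9}$ and $M\ge2$,
$$\mathcal R(n,\Delta,M)\asymp\rho\sqrt{\min\{\Delta,\log(e/\rho)\}}.$$

A *test distribution* is any law of $(y,W)$. Its Bayes error is the least error of a classifier that knows this law and sees the whole graph.

**Corollary 4.4 (Bayes accuracy from one unlabeled graph).** Suppose Assumptions 2.1 and 2.2 hold and $n$ is large enough.

(a) For every family of $M$ test distributions, one method comes within $C(\log M/\sqrt n)^{1/3}$ of the Bayes error on all of them. There is a family of at most $M$ for which every method exceeds the Bayes error of some member by at least $c\min\{1,\log M/\sqrt n\}$.

(b) In the Gaussian case, consider block models with i.i.d. hidden node types in $[K']$. The type determines the label and the mean $\sigma\nu$, with $\nu\in[-n,n]^D$, of a spurious feature $\mathcal N(\sigma\nu,\sigma^2I_D)$. Given the types, edges and features are independent, and edge probabilities depend on the endpoint types. One method, given only $K'$, $D$ and the $P_c$, comes within
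$$C\,(K'^2+K'D)\log^{3/2}(n)/\sqrt n$$
of the Bayes error on every such model.

In (b), nodes of the same class may have different NLD and spurious means. There is no condition on sparsity, homophily, class balance or distance from a phase transition.

## 5 Conclusion

With known, conditionally independent invariant features, the cost of adapting to a test graph need not depend on the size of the shift. In the worst case it is governed by $\sqrt\Delta\log M/n$. A simple hold-out method reaches this threshold under Assumption 2.2. Bridge reweighting attains the optimal rate for Gaussian features when $\Delta\le n^{0.9}$.

# Appendix

## A Additional Related Works

### A.1 OOD Generalization and Adaptation

The bound of Wang et al. (2024) concerns a classifier fixed before the test graph is seen, so it does not conflict with Theorem 4.1. For independent samples, Eastwood et al. (2023) use stable predictions as pseudo-labels to exploit conditionally independent spurious features. Liu et al. (2023) and Noh and Ha (2026) correct structural shifts in block models by reweighting, and the latter bound the estimation error of the weights under conditional feature invariance. Keriven and Viegas (2026) study generalization from one labeled graph within a random graph model. Theorems 3.1 and 4.1 require no graph model.

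### A.2 Compound Decisions and Universal Denoising

This is the closest line of work. Hannan and Van Ryzin (1965) obtained $1/n$ rates against rules that classify each observation separately, under regularity conditions on the likelihood ratio. Weissman et al. (2005) compete with sliding-window denoisers on arbitrary sequences. Ordentlich (2013) showed that loss estimation can fail for arbitrary denoisers, and that added randomization matches the better of any two on the binary symmetric channel. Proposition 2.3 and IFH build on these two ideas. For squared loss, Bellec and Zhang (2021) give oracle inequalities for Lipschitz estimators. To our knowledge, the threshold $\sqrt\Delta\log M=o(n)$, the lower bound and the fast rate for arbitrary predictors are new.

### A.3 Sources of the Techniques

Masking inputs to obtain supervision appears in Batson and Royer (2019), and splitting a Gaussian observation for aggregation in Nemirovski (2000). Identity (2) is related to the classical fact that the radial part of a drifted Brownian motion depends only on the norm of the drift (Rogers and Pitman, 1981). Exponential weights with a substitution step come from Vovk (1990) and Audibert (2009). Lemma B.1 uses the margin argument of Mammen and Tsybakov (1999). The lower bound draws on random coding and channel dispersion (Polyanskiy et al., 2010).

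## B Proofs of the Theoretical Results

### B.1 Proof of Proposition 2.3

Take $n/\Delta$ disjoint cliques, and give each node a spurious feature equal to its label. One predictor outputs this feature. The others are indexed by a sign $s_B$ for each clique $B$, and output $f^s_v=s_B\prod_{u\in B\setminus\{v\}}x_u$ at $v\in B$.

No predictor reads $x_v$ at $v$, and $\psi_c(x)=\frac12+\frac{cx}{2(1-2p)}$. Hence (1) is an increasing affine function of $\sum_vf_vx_v$. The signs $s_B=\prod_{u\in B}x_u$ give $f^s_v=x_v$ for all $v$. Every maximizer therefore outputs $x$, which has error $p$. ∎

### B.2 Proof of Theorem 3.1

We prove the second statement. The first is the case $\eta=0$, since $\chi^2(\bar P\|P_c)<\infty$ by convexity. We may assume $\rho<1$.

**The soft labels.** The law of $\tilde x_v$ is $\tilde P_v=(1-\epsilon)P'_v+\epsilon\bar P$. Given $\tilde x$, the vectors $z_v$ are independent. Node $v$ is masked with conditional probability $\beta_v=\epsilon\,(d\bar P/d\tilde P_v)(\tilde x_v)$, and on that event $x_v\sim P'_v$. With $P^\epsilon_c=(1-\epsilon)P_c+\epsilon\bar P$, this gives
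$$\mathbb E[z_{v,c}\mid\tilde x]=\frac{dP_c^\epsilon}{d\tilde P_v}(\tilde x_v)\;\mathbb E_{P'_v}\psi_c .$$
The first factor has mean $1$, and for $c=y_v$ its $L^1$ distance from $1$ is at most $2\eta$. The second factor is within $C\eta$ of $\mathbf 1[c=y_v]$. Hence
$$\mathbb E\sum_{v,c}\big|\mathbb E[z_{v,c}\mid\tilde x]-\mathbf 1[c=y_v]\big|\le Cn\eta.\tag{3}$$

**Selection.** We have $|z_{v,c}|\le C/\epsilon$, $\mathbb E[z_{v,c}^2\mid\tilde x]\le C\beta_v/\epsilon^2$ and $\mathbb E\beta_v=\epsilon$. We use Bernstein's maximal inequality (Boucheron et al., 2013, Chapter 2). It says that $M$ sums of independent centered terms bounded by $b$, each sum with variance at most $V$, have expected maximum at most $\sqrt{2V\log M}+b\log M$.

Let $\hat A(f)=\sum_vz_{v,f_v(W,\tilde x)}$. Applying the inequality given $\tilde x$, and then Jensen's inequality, yields
$$\mathbb E\max_f\big(\hat A(f)-\mathbb E[\hat A(f)\mid\tilde x]\big)\le C\sqrt{\frac{n\log M}\epsilon}+\frac{C\log M}\epsilon\le Cn\rho^{1/3},$$
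because $\log M/(\epsilon n)=\rho^{2/3}$. Fix $f\in\mathcal F$. Combining this bound with (3) and $\hat A(\hat f)\ge\hat A(f)$ shows that the error of $\hat f(W,\tilde x)$ exceeds that of $f(W,\tilde x)$ by at most $C\rho^{1/3}+C\eta$.

**The effect of masking.** We have $\mathrm{KL}(\tilde P_v\|P'_v)\le\chi^2(\tilde P_v\|P'_v)\le\epsilon^2\chi_0$. By Pinsker's inequality, the laws of $\tilde x_{B_v}$ and $x_{B_v}$ are within total variation $\epsilon\sqrt{\chi_0\Delta}=\sqrt{\chi_0}\,\rho^{1/3}$. So the errors of $f(W,\tilde x)$ and $f(W,x)$ differ by at most this amount. ∎

### B.3 Proof of Theorem 4.1

We first show that a mixture of classifiers can be improved, on every class, by a multiple of its variance.

**Lemma B.1.** In the Gaussian case there is a constant $\kappa>0$ with the following property. Let $\phi$ be a random classifier and $\bar\alpha=\mathbb E\alpha(\phi)$. If $\hat q$ minimizes $\Psi(q)-\langle q,\bar\alpha\rangle$ over class priors, then
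$$\alpha_c(\phi_{\hat q})\ge\bar\alpha_c+\kappa\,\mathbb E\|\alpha(\phi)-\bar\alpha\|^2\qquad\text{for every }c.$$

*Proof.* Let $\nu=\sum_c\mathcal N(\theta_c,I_d)$. Let $\mathrm{gap}_q(z)$ be the difference between the two largest numbers $q_cp_{c,1}(z)$, divided by $\sum_cp_{c,1}(z)$. We claim that
$$\nu(\mathrm{gap}_q\le s)\le C_0s\qquad\text{for all }q\text{ and all }s>0.\tag{4}$$
Since $p_{c,1}/p_{c',1}=e^{\langle z,\theta_c-\theta_{c'}\rangle}$, the largest number is at least $K^{-2}e^{-2R\|z\|}\sum_cp_{c,1}(z)$. Consider the shell $j\le\|z\|<j+1$, and put $s_j=K^2e^{2R(j+1)}s$. If $s_j\le\frac12$, then $\mathrm{gap}_q(z)\le s$ implies
$$|\langle z,\theta_c-\theta_{c'}\rangle+\log(q_c/q_{c'})|\le2s_j$$
for some $c\ne c'$ with $q_c,q_{c'}>0$. These slabs meet the shell in volume at most $Cs_j(j+1)^d$. If $s_j>\frac12$, the whole shell satisfies that volume bound. The density of $\nu$ on the shell is at most $Ke^{-(j-R)_+^2/2}$. Summing over $j\ge0$ proves (4).

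For a fixed classifier $\phi$, let $E=\{\phi\ne\phi_q\}$. Then $\|\alpha(\phi)-\alpha(\phi_q)\|\le\nu(E)$, and
$$\Psi(q)-\langle q,\alpha(\phi)\rangle\ge\int_E\mathrm{gap}_q\,d\nu\ge s\,(\nu(E)-C_0s).$$
Taking $s=\nu(E)/(2C_0)$ and $\kappa=1/(4C_0)$ gives
$$\Psi(q)-\langle q,\alpha(\phi)\rangle\ge\kappa\|\alpha(\phi)-\alpha(\phi_q)\|^2.\tag{5}$$
For $\phi=\phi_{q'}$ the left side is at most $2\|q-q'\|_1$. Thus $q\mapsto\alpha(\phi_q)$ is continuous.

Now let $q(s)=(1-s)\hat q+s\mathbf e_c$. Minimality of $\hat q$ and $\Psi(\hat q)\ge\langle\hat q,\alpha(\phi_{q(s)})\rangle$ give $\langle q(s)-\hat q,\alpha(\phi_{q(s)})-\bar\alpha\rangle\ge0$. Divide by $s$, let $s\downarrow0$, and apply (5):
$$\alpha_c(\phi_{\hat q})-\bar\alpha_c\ge\Psi(\hat q)-\langle\hat q,\bar\alpha\rangle\ge\kappa\,\mathbb E\|\alpha(\phi)-\alpha(\phi_{\hat q})\|^2\ge\kappa\,\mathbb E\|\alpha(\phi)-\bar\alpha\|^2.\qquad∎$$

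We now prove the theorem. Condition on $(y,W)$, and let $H$ be the Brownian motion with the true drifts. Unless another argument is shown, quantities at step $i$ are evaluated along $H$. Write $w^i_v=w^i_{v,y_v}(H(t_i))$.

**Step 1: change of measure.** Given $i$, the endpoint $z$ used to predict at $v$ has density
$$p_\circ(z_v)\prod_{u\in B_v\setminus\{v\}}p_{y_u,1}(z_u)\prod_{u\notin B_v}p_{y_u,t_i}(z_u).$$
The simulated path and $H$ have the same bridge law given their endpoints. By (2), the simulated path therefore has density $\Lambda_{v,i}(z)\,p_\circ(z_v)/p_{y_v,t_i}(z_v)$ with respect to the law of $(H(t_0),\dots,H(t_i))$. It is also independent of $h_v$. Dropping the event $\Lambda_{v,i}>e$ gives
$$\Pr(\hat y_v=y_v)\ge\frac1n\sum_{i=0}^{n-1}\mathbb E\big[w^i_v\,\alpha_{y_v}(\phi_{q^i_v})\big].\tag{6}$$
For a fixed $f$, the vector $\alpha^f_v(z)$ depends only on the coordinates in $B_v\setminus\{v\}$, where $z=h$. The same change of measure gives
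$$\mathbb E\big[w^i_v\,\alpha^f_{v,y_v}(H(t_i))\big]\ge\Pr(f_v=y_v)-\xi,\qquad\xi:=\max_{v,i}\Pr(\Lambda_{v,i}(h)>e).\tag{7}$$

**Step 2: exponential weights.** For $t\in[\frac12,1]$, the densities $p_{c,t}$ lie between two positive constants on the unit ball. So there is a constant $C_1$ with $w^i_{v,c}\le C_1$ and $w^i_{v,c}\le C_1w^i_v$ for all $c$. Put
$$\tilde G_i=G_i-\int G_i\,d\Pi_i,\qquad a^f_v=\alpha^f_v(H(t_i))-\bar\alpha^i_v,\qquad D_i(f)=\delta\sum_vw^i_v\|a^f_v\|^2.$$
Given the path up to $t_i$, the $Z^i_v$ are independent with laws $\mathcal N(\delta\mathbf e_{y_v},\delta TT^\top)$. Hence $\tilde G_i(f)$ is conditionally Gaussian, with mean and variance
$$m_i(f)=\delta\sum_vw^i_v\,a^f_{v,y_v},\qquad s_i^2(f)\le\|T\|^2C_1^2D_i(f).$$
Since $\delta n\le1$, Cauchy–Schwarz gives $m_i^2\le C_1D_i$, and also $D_i\le KC_1$. Thus $m_i^2+s_i^2\le C_2D_i\le KC_1C_2$ for a constant $C_2$.

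Fix $\lambda>0$ with $\lambda^2KC_1C_2\le\frac14$ and $2\lambda C_2\le\kappa$. Using $e^x\le1+x+x^2$ for $x\le1$, and writing $\mathbb E_i$ for the conditional expectation,
$$\mathbb E_ie^{\lambda\tilde G_i(f)}=e^{\lambda m_i+\lambda^2s_i^2/2}\le1+\lambda m_i+2\lambda^2(m_i^2+s_i^2)\le1+\lambda m_i+\lambda\kappa D_i.$$
As $\int m_i\,d\Pi_i=0$ and $\log x\le x-1$, we get $\mathbb E_i\log\int e^{\lambda\tilde G_i}d\Pi_i\le\lambda\kappa\int D_i\,d\Pi_i$.

On the other hand, telescoping and the Gibbs variational inequality give
$$\sum_i\log\int e^{\lambda\tilde G_i}d\Pi_i=\log\int e^{\lambda\sum_i\tilde G_i}d\Pi\ge\lambda\sum_i\int\tilde G_i\,dQ-\mathrm{KL}(Q\|\Pi).$$
Taking expectations and combining the two bounds,
$$\delta\sum_{i,v}\mathbb E\,w^i_v\Big[\int\alpha^f_{v,y_v}dQ-\bar\alpha^i_{v,y_v}-\kappa\int\|a^f_v\|^2d\Pi_i\Big]\le\frac{\mathrm{KL}(Q\|\Pi)}\lambda.$$
By Lemma B.1, the two subtracted terms sum to at most $\alpha_{y_v}(\phi_{q^i_v})$. Divide by $\delta n^2=\epsilon n$ and apply (6) and (7):
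$$\mathrm{Err}_{\mathsf e}(\text{IFH-BR})\le\mathbb E_Q\mathrm{Err}_{\mathsf e}(f)+\frac{\mathrm{KL}(Q\|\Pi)}{\lambda\epsilon n}+\xi.\tag{8}$$

**Step 3: the truncation probability.** Let $t\in[1-\epsilon,1]$, $s=2\ell$ and $a=s(1-t)/t$. Since $\ell\le\Delta$, our choice of $\epsilon$ gives $a\le4\ell\epsilon\le\frac12$. A Gaussian integral yields
$$\log\mathbb E\,r_t(h_u)^s=\frac d2\big[s\log t-\log(1-a)\big]+\frac{R^2}2\Big[\frac a{1-a}-s(1-t)\Big].$$
Use $\log t\le-(1-t)$, $-\log(1-a)\le a+a^2$, $a/(1-a)\le a+2a^2$ and $a-s(1-t)=a(1-t)\le a^2$. The right side is then at most $(d+2R^2)a^2$. By Markov's inequality,
$$\xi\le\exp\big(-2\ell+16(d+2R^2)\ell^2\epsilon^2\Delta\big)\le e^{-\ell}.$$
Together with (8), this proves the first statement.

**Step 4: the variant.** Greedy coloring partitions the nodes into at most $\Delta$ sets $S$ such that $B_v\cap S=\{v\}$ for all $v\in S$. For each $S$, move the features outside $S$ into the context and run IFH-BR on $S$ with $\epsilon=\frac12$. Now $\Lambda_{v,i}\equiv1$, so $\xi=0$. By (8), the expected number of excess mistakes on $S$ is at most $2\,\mathrm{KL}(Q\|\Pi)/\lambda$. Summing over the sets finishes the proof. ∎

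### B.4 Proof of Theorem 4.2

For a possibly randomized classifier with accuracy vector $\alpha$, write $\mathrm{reg}(q)=\Psi(q)-\langle q,\alpha\rangle\ge0$. Let $q^0$ be the uniform prior.

**Lemma B.2.** There is a constant $\zeta\in(0,1)$ such that every randomized classifier satisfies at least one of the following:

- $\mathrm{reg}(q^0)\ge\zeta$;
- $\mathrm{reg}(q)\ge\zeta$ for every $q$ with $\max_cq_c\ge1-\zeta$.

*Proof.* Suppose $q_c\ge1-\zeta$ and $\mathrm{reg}(q)<\zeta$. Since $\Psi(q)\ge q_c$, we get $\alpha_c\ge1-3\zeta$. For $c'\ne c$, Cauchy–Schwarz and Assumption 2.2 give $\alpha_{c'}\le P_{c'}(\phi\ne c)\le C\sqrt\zeta$. Thus $\langle q^0,\alpha\rangle\le1/K+C\sqrt\zeta$. But $\Psi(q^0)>1/K$, because the $P_c$ are not all equal. So $\mathrm{reg}(q^0)\ge\zeta$ if $\zeta$ is small enough. ∎

**The construction.** A *group* consists of $g$ cliques of size $m+1$. Each clique has $k$ codebooks, each containing $N$ words, and all words are independent and uniform in $[K]^{m+1}$. The spurious feature of a node lists its group and its symbol in every word of its clique.

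A hidden index $J$ equals $0$ with probability $\frac12$ and is otherwise uniform in $[k]$. If $J=0$, the labels in the group are independent and uniform. If $J=j\ge1$, each clique independently takes as its labels a uniformly chosen word from its $j$-th codebook.

Different groups are independent. Unused nodes are isolated and have independent uniform labels. The *oracle* is the Bayes classifier that knows all hidden indices. For each value of these indices, it is a function of the 1-hop ego-graph.

**Lemma B.3.** There are constants $m_0\ge4$ and $C_3>0$ with the following property. Let $m\ge m_0$, let $\tau$ be an integer with $1\le\tau\le\sqrt m/2$, and let $k\ge1$ satisfy $\log k\le\sqrt m/\tau$. There are $N$ and $g\le e^{C_3(\tau^2-1)}$ such that, in expectation, every method makes at least $c\tau\sqrt m\,(1+\log k)$ more mistakes on the group than the oracle.

*Proof.* **Step 1: reduction to one codebook.** Fix a node $v$ of the group, and let $O=(W,x_{-v})$. Given $O$, the method acts as a randomized classifier of $x_v$. Let $q^j$ be the law of $y_v$ given $O$ and $J=j$; for $j=0$ it is uniform. Let $\mathbb E_0$ denote expectation given $J=0$, and let $Y_j$ be the likelihood ratio of $O$ under $J=j$ against $J=0$.

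Put $S=\{j\ge1:\max_cq^j_c\ge1-\zeta\}$. By Lemma B.2, the excess error probability at $v$ is
$$\mathcal E_v=\frac12\mathbb E_0\Big[\mathrm{reg}(q^0)+\frac1k\sum_{j=1}^kY_j\,\mathrm{reg}(q^j)\Big]\ge\frac\zeta2\,\mathbb E_0\min\Big\{1,\frac1k\sum_{j\in S}Y_j\Big\}.$$
Under $J=0$, the invariant features of the group are i.i.d. with law $\bar P$ and independent of the codebooks. Given these features, the $Y_j$ are i.i.d. with mean $1$, because $\frac1K\sum_cp_c=1$. Symmetry and conditional Jensen give
$$\mathbb E_0\min\Big\{1,\frac1k\sum_{j\in S}Y_j\Big\}\ge\mathbb E_0\frac{Y_1\mathbf 1[1\in S]}{1+\frac1k\sum_jY_j}\ge\mathbb E_0\frac{Y_1\mathbf 1[1\in S]}{2+Y_1/k}\ge\frac13\mathbb E_0\big[\min\{Y_1,k\};\,1\in S\big].$$
Write $Y_1=Y'Y''$, where $Y'$ comes from the clique of $v$ and $Y''$ from the other $g-1$ cliques. These parts are independent under $\mathbb E_0$, and the event $1\in S$ depends only on the first. Hence
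$$\mathcal E_v\ge\frac\zeta6\,\mathbb E_0\big[\min\{Y',k\};\,1\in S\big]\cdot\mathbb E_0\min\{Y'',1\}.\tag{9}$$

**Step 2: the clique of $v$.** We have $Y'=\frac1N\sum_{l=1}^NL_l$. Here $L_l=\prod_{u\ne v}p_{\omega_{l,u}}(x_u)$, the product runs over the clique, and $\omega_l$ is the $l$-th word of the first codebook. Given the features, the $L_l$ are i.i.d. with mean $1$.

Let $\iota=\log p_y(x)$ with $y$ uniform and $x\sim P_y$. Let $\Sigma_m$ be a sum of $m$ independent copies of $\iota$. Then $\mathbb E_0[L_1\varphi(\log L_1)]=\mathbb E\varphi(\Sigma_m)$ for all $\varphi\ge0$.

Let $E_l$ be the event that $L_l\ge2N/\zeta$ and $\sum_{l'\ne l}L_{l'}\le2N$. These events are disjoint. On $E_l$, word $l$ has posterior probability at least $1-\zeta$ given $J=1$, so $1\in S$. By Markov's inequality, the second condition has probability at least $\frac12$ given the features and $\omega_l$. Therefore
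$$\mathbb E_0\big[\min\{Y',k\};\,1\in S\big]\ge\frac12\,\mathbb E\big[\min\{1,kNe^{-\Sigma_m}\};\ e^{\Sigma_m}\ge2N/\zeta\big].\tag{10}$$

**Step 3: the other cliques.** Each contributes an independent factor $X=\frac1N\sum_lL_l$ to $Y''$, where the products now have $m+1$ terms. Symmetry and conditional Jensen give
$$\mathbb E_0\sqrt X=\mathbb E_0[L_1X^{-1/2}]\ge\mathbb E_0[L_1(1+L_1/N)^{-1/2}]\ge1-F,\qquad F:=\mathbb E\min\{1,e^{\Sigma_{m+1}}/N\}.$$
By Cauchy–Schwarz, $(\mathbb E_0\sqrt{Y''})^2\le\mathbb E_0\min\{Y'',1\}\,\mathbb E_0\max\{Y'',1\}$, and the last factor is at most $2$. Thus
$$\mathbb E_0\min\{Y'',1\}\ge\tfrac12(1-F)^{2(g-1)}.\tag{11}$$

**Step 4: exponential tilting.** We have $\iota\le\log K$ and $\mathbb Ee^{-\iota}=1$. Also, $\iota$ is nonconstant with positive mean, since the $P_c$ are not all equal. Let $\Gamma(s)=\log\mathbb Ee^{s\iota}$. For $s\in[0,\frac12]$, the laws of $\iota$ tilted by $e^{s\iota}$ have variances between two positive constants and uniformly bounded third absolute moments. Set
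$$s=\tau/\sqrt m,\quad N=\lceil e^{m\Gamma'(s)}\rceil,\quad U=\Sigma_m-m\Gamma'(s),\quad\pi=e^{m(\Gamma(s)-s\Gamma'(s))}.$$
Then $e^U/2\le e^{\Sigma_m}/N\le e^U$, and $\pi\ge e^{-C'\tau^2}$ for a constant $C'$. Writing $\mathbb E^{(s)}$ for the tilted expectation, we have $\mathbb E\varphi(U)=\pi\,\mathbb E^{(s)}[e^{-sU}\varphi(U)]$.

Under the tilted law $U$ is centered, and the Berry–Esseen theorem gives two estimates:

- every interval of length $1$ has probability at most $C/\sqrt m$;
- for some constant $A\ge1$, every interval in $[0,2\sqrt m]$ of length $l\ge A$ has probability at least $cl/\sqrt m$.

The first estimate and $\iota\le\log K$ give
$$F\le K\pi\,\mathbb E^{(s)}\min\{e^{-sU},e^{(1-s)U}\}\le\frac{C\pi}{s\sqrt m}=\frac{C\pi}\tau.$$
Take $g=\lceil c_1\tau/\pi\rceil$, where the constant $c_1\le e^{-C'}$ is small enough that $(g-1)F\le\frac14$. The right side of (11) is then at least $\frac14$. Moreover $g\le\lceil\tau e^{C'(\tau^2-1)}\rceil\le e^{C_3(\tau^2-1)}$ with $C_3=C'+1$, since $\tau$ is an integer.

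Put $A_0=\log(4/\zeta)$, and restrict the expectation in (10) to $U\in[A_0,A_0+A+\log k]$. This interval lies in $[0,2\sqrt m]$ if $m_0$ is large. On it we have $e^{\Sigma_m}\ge2N/\zeta$ and $kNe^{-\Sigma_m}\ge e^{-A_0-A}$. We also have $e^{-sU}\ge c$, because $s\log k\le1$. By the second estimate, the right side of (10) is at least $c\pi(1+\log k)/\sqrt m$.

By (9), the same lower bound holds for $\mathcal E_v$, up to a constant. Summing over the $g(m+1)$ nodes and using $g\pi\ge c_1\tau$ proves the lemma. ∎

It remains to choose the parameters.

**Bounded $\Delta$.** Suppose $\Delta\le m_0$. Use a graph without edges. Give $\min\{n,\lfloor\log_2M\rfloor\}$ nodes independent uniform labels in $\{1,2\}$, and give the others label $1$. Let $\mathcal F$ consist of the fixed label vectors of this form. One of them has error $0$. Every method errs at each randomly labeled node with probability at least $\frac12\int\min\{p_1,p_2\}\,d\bar P>0$. So $\mathcal R\ge c\min\{1,\log M/n\}$, which suffices.

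**Large $\Delta$.** Suppose $\Delta>m_0$. Put
$$m=\Delta-1,\qquad\beta=\min\{\lfloor\log_2M\rfloor,\lfloor n/\sqrt\Delta\rfloor\},\qquad\rho'=\beta\sqrt\Delta/n.$$
Then $\rho'\le1$ and $\rho/2\le\rho'\le2\rho$. Let $\tau$ be the largest positive integer such that
$$\tau\le\sqrt m/2,\qquad\gamma:=e^{C_3(\tau^2-1)}\le n/\Delta,\qquad\tau\gamma\le1/\rho'.$$
The value $1$ satisfies all three conditions. Since $\tau+1$ violates one of them,
$$\tau^2\ge c\min\{\Delta,\log(en/\Delta),\log(e/\rho)\}.$$

Use $a=\min\{\beta,\lfloor n/(\gamma\Delta)\rfloor\}$ groups, which fit into $n$ nodes. Take $k=2^b-1$ with $b=\min\{\lfloor\beta/a\rfloor,\lfloor\sqrt m/\tau\rfloor\}\ge1$. The hidden indices have $2^{ab}\le M$ joint values, and we let $\mathcal F$ consist of the corresponding oracles.

If $b=\lfloor\beta/a\rfloor$, then $ab\ge\beta/2$. Otherwise $a<\beta$, so
$$ab\ge\frac n{2\gamma\Delta}\cdot\frac{\sqrt m}{2\tau}\ge\frac{n\sqrt m\,\rho'}{4\Delta}\ge\frac\beta8.$$
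No method beats the oracle on the unused nodes. By Lemma B.3, the average excess error of any method over the oracle is therefore at least $c\tau\sqrt m\,ab/n\ge c\tau\rho$. The oracle always belongs to $\mathcal F$, so some fixed environment has at least this excess error over the best member of $\mathcal F$. ∎

### B.5 Proofs of Corollaries 4.3 and 4.4

**Corollary 4.3.** Theorems 3.1 and 4.2 give $c\rho\le\mathcal R\le C\rho^{1/3}$, which proves the first claim.

For the Gaussian upper bound we may assume $\rho<1$. In Theorem 4.1, take $\Pi$ uniform on $\mathcal F$ and let $Q$ be a point mass at the best predictor. If $\log(e/\rho)\le\Delta$, use $\ell=\log(e/\rho)$. Otherwise use the variant, which gives $C\rho\sqrt\Delta$. When $\Delta\le n^{0.9}$ we have $\log(en/\Delta)\ge c\log(e/\rho)$, so Theorem 4.2 matches this bound. ∎

**Corollary 4.4.** For (a), apply Theorem 3.1 with $L=\infty$ and $\Delta=n$ to the $M$ Bayes classifiers, and average over $(y,W)$. For the converse, use the construction of Appendix B.4 with $\Delta=n$. Each value of the hidden indices defines a test distribution whose Bayes classifier is the oracle. The average excess error is at least $c\rho$, so the same holds for some member.

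For (b), we may assume $K',D\le n$, since the bound is otherwise trivial. Round the type probabilities, the edge probabilities and the coordinates of the vectors $\nu$ up or down to multiples of $n^{-4}$, keeping the type probabilities normalized. The total variation between the original and rounded laws of $(y,W)$ is at most
$$(nK'+n^2+\sqrt{nD})\,n^{-4}\le3n^{-2}.$$
The Bayes classifier of the rounded model is therefore within $6n^{-2}$ of optimal for the original one. Counting the maps from types to labels as well, the number $M$ of rounded models satisfies $\log M\le C(K'^2+K'D)\log n$. Apply Theorem 4.1 to the uniform prior on their Bayes classifiers, with $L=\infty$, $\Delta=n$ and $\ell=\log n$. ∎

## C Limitations

We do not identify which features are invariant. That is the task of methods such as those of Wang et al. (2024), and it is impossible in general without further information (Lin et al., 2022). Assumption 2.1 also excludes edges or spurious features that depend on the noise in the invariant features.

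IFH requires an empirical risk minimizer, and IFH-BR requires Gibbs posteriors for each node. Neither need be efficient for large classes, and we report no experiments. The lower bound is a worst case over predictor classes and uses exponentially large codebooks, so particular GNN architectures may be easier to adapt.

Two quantitative gaps remain. For non-Gaussian features we determine the threshold but not the exact rate. For Gaussian features with $\Delta>n^{0.9}$, our bounds can differ by a factor of order $\sqrt{\log(e/\rho)}$.
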